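# Trading Staleness for Convergence in Round-Robin Participant Coordination with Non-IID Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Round-Robin Synchronous Parallel (R²SP) lets $N$ workers update a shared model in a fixed cyclic order, which holds staleness at its minimum of $N-1$. Its published convergence theorem needs bounded gradients and does not quantify the effect of differing local data. We determine how convergence depends on the permitted staleness for $\beta$-smooth non-convex local losses with initial gap $\Delta$, gradient variance at most $\sigma^2$ and gradient heterogeneity at most $\zeta$. We consider schemes in which each worker applies one gradient per iteration, staleness is at most $N-1+s$, and the per-iteration learning rate is non-increasing and at most $2/\beta$. When $K=\beta\Delta/\varepsilon^2$ exceeds an absolute constant, the best dimension-free number of iterations to reach gradient norm $\varepsilon$ is**

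$$K\Big(1+\frac{\sigma^2}{N\varepsilon^2}+\frac{\zeta}{\sqrt N\varepsilon}+\min\Big\{\frac{\zeta}{\varepsilon},\sqrt{\frac Ns},K\Big\}\Big),$$

**up to constant factors and an additive $O(K\log N)$. The upper bound comes from letting the update order drift slowly. Without gradient noise, the lower bound holds even for orders chosen with full knowledge of the losses. At high accuracy and low noise, one extra unit of staleness saves a factor of order $\sqrt N$.**

***Index Terms*—Distributed Machine Learning, Round-Robin Synchronization, Staleness, Data Heterogeneity, Lower Bounds**

## I. Introduction

When many workers contact a parameter server at once, the server's link limits the training speed. R²SP [1], [2] avoids this by spacing the updates evenly and fixing their order. The fixed order is chosen to minimize staleness: each gradient misses $N-1$ updates, whereas freely changing orders allow $2(N-1)$. Zhang *et al.* [1] support this design with a convergence theorem for smooth losses with bounded gradients.

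That theorem does not say whether minimum staleness gives the fastest convergence. The question matters when workers hold different data. The model then swings between the local objectives during each iteration, and a fixed order repeats the same swing.

In this paper, we study the whole range of staleness bounds $N-1+s$ with $0\le s\le N-1$. We call $s$ the *slack*. For smooth local losses with bounded gradient variance, we obtain three results.

First, we strengthen the guarantee for R²SP itself. We remove the bounded-gradient assumption and the schedule condition of [1], for learning rates of at most $1/(4\beta)$. If the rates are also non-increasing with a small sum of squares, no global bound on heterogeneity is needed.

Second, we introduce *drifting R²SP*, in which a worker moves by at most $s$ slots per iteration. For non-increasing rates of at most a constant times $\sqrt{s/N}/\beta$, it replaces the heterogeneity $\zeta$ by $\zeta/\sqrt N$. It neither stores nor discards gradients.

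Third, we prove that the resulting trade-off between staleness and convergence is optimal, up to constants and an additive $O(K\log N)$. The lower bound covers every way of ordering the workers within the slack, and every non-increasing schedule bounded by $2/\beta$.

## II. Research Background

### A. Training with Ordered Updates

There are $N\ge2$ workers. Worker $i$ has loss $f_i$, and the goal is to minimize $F=\frac1N\sum_i f_i$. Iteration $k$ has $N$ slots, and a permutation $p_k$ assigns worker $p_k(j)$ to slot $j$.

In its slot, worker $i$ pushes a stochastic gradient $g_k^i$ computed at the model $y_k^i$ that it holds, and then pulls the new model. With $y_1^i=x_1$ and $x_{k,0}=x_k$,

$$x_{k,j}=x_{k,j-1}-\frac{\eta_k}{N}g_k^{p_k(j)},\qquad y_{k+1}^{p_k(j)}=x_{k,j},\qquad x_{k+1}=x_{k,N}.\tag{1}$$

Thus $\eta_k>0$ is the total learning rate of an iteration. It is fixed in advance.

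A *scheme* is a possibly random sequence $(p_k)$, independent of the data samples. A worker that moves from slot $j$ to slot $j'$ misses $N-1+j'-j$ updates. Staleness is therefore at most $N-1+s$ exactly when

$$p_{k+1}^{-1}(i)\le p_k^{-1}(i)+s\quad\text{for all } i,k.\tag{2}$$

We then say that the scheme has slack $s$. Slack $0$ forces a fixed order, which is R²SP. Slack $N-1$ permits all orders.

As in [1], we measure convergence by

$$\mathrm{Err}_T=\frac{\sum_{k=1}^T\eta_k\,\mathbb E\|\nabla F(x_k)\|^2}{\sum_{k=1}^T\eta_k}.$$

### B. The Existing Guarantee

Theorem 1 of [1] assumes $\beta$-smoothness, a gradient bound $\Gamma$, and $\sum_{k<t}\eta_k^2\le D\sqrt{\eta_t}$ for all $t$. It gives

$$\mathrm{Err}_T\le\frac{4\Delta+(\beta^4D^2+2\beta)\Gamma^2\sum_k\eta_k^2}{\sum_k\eta_k}.\tag{3}$$

This bound shows no gain from averaging over workers. As printed, the schedule condition also makes $D^2$ grow at least like $1/\eta_T$. Hence (3) does not vanish for the schedule $\eta_k\propto k^{-3/4}$ suggested there.

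### C. Prior Analyses and Their Limitations

We state results as the number of iterations needed for accuracy $\varepsilon^2$, with $K=\beta\Delta/\varepsilon^2$.

For identical losses, Stich and Karimireddy [3] obtain $O(K(1+\sigma^2/(N\varepsilon^2)))$ under a fixed delay. For different losses, the closest work is that of Mahran, Maranjyan and Richtárik [4], who analyze cyclic update schedules. With equal worker speeds, their bound has an additional term $K(\sigma+\zeta)/\varepsilon$. They also treat unequal speeds and heterogeneity that grows with $\|\nabla F\|$.

Randomized assignment has not removed this term. The bound for random asynchronous SGD [5] contains $K\zeta/\varepsilon$. The bound for shuffled asynchronous SGD [6] contains $K\Gamma/\varepsilon$, where $\Gamma$ bounds all local gradients and is therefore at least the true heterogeneity. Methods that gather or tabulate gradients avoid the term [7], [8], but they change the update (1).

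Without staleness, drawing a fresh order in every pass gives $K\zeta/(\sqrt N\varepsilon)$ [9]. General and optimized orders are studied in [10], [11], and lower bounds over arbitrary permutations are known for strongly convex objectives [12]. These works do not impose the staleness constraint (2).

## III. Motivation

### A. The Error Caused by the Order

This section gives intuition only. During an iteration, the model moves by partial sums of the vectors $-\frac{\eta}{N}(\nabla f_i-\nabla F)$. For a bad order these sums have size $\eta\zeta$. They perturb the gradients by $\beta\eta\zeta$, which forces $\beta\eta\lesssim\varepsilon/\zeta$.

For a random order, the sums are smaller by a factor $\sqrt N$. This requires the order to be nearly independent of the current model.

### B. Insights

The model moves by only about $\eta\varepsilon$ per iteration, so the order can change slowly too. With slack $s$, the order can be renewed in about $N/s$ iterations. The local gradients change by about $(N/s)\beta\eta\varepsilon$ in that time, and only this change can be correlated with the order.

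The resulting error is about $(\beta\eta)^2(N/s)\varepsilon$. It is harmless when $\beta\eta\lesssim\sqrt{s/N}$, which explains the term $K\sqrt{N/s}$.

Our proofs use several known ideas. The estimate for random partial sums is from [9]. Conditioning on an earlier iterate is standard for dependent sampling [10], [13]. The order-dependent second-order term exploited in our lower bound appears in expansions of one pass over the data; see, e.g., [14]. Hard functions tailored to a learning rate schedule appear in [15].

## IV. Round-Robin Synchronization with a Drifting Order

### A. Drifting R²SP

Let $1\le s\le N-1$ and $\ell=\lceil N/s\rceil$. Draw independent uniform orders $\rho_0,\rho_1,\dots$, and set $p_{n\ell+1}=\rho_n$.

To pass from $\rho_n$ to $\rho_{n+1}$, give each worker its slot in $\rho_{n+1}$ as a key. After each iteration, run the next $s$ phases of odd–even transposition sort. The phases alternately compare the slot pairs $(1,2),(3,4),\dots$ and $(2,3),(4,5),\dots$, swapping pairs whose keys are out of order. This procedure sorts any $N$ keys in $N$ phases [16], so it reaches $\rho_{n+1}$ on time.

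**Lemma 1.** *Drifting R²SP has slack $s$. Each $p_k$ is uniformly distributed and independent of $(p_l)_{l\le k-2\ell}$.*

### B. Convergence Analysis

We state the results here and prove them in the appendices.

**Assumption 1.** (Smoothness) *Each $\nabla f_i$ is $\beta$-Lipschitz, and $F(x_1)-\inf F\le\Delta$.*

**Assumption 2.** (Bounded Variance) *Each $g_k^i$ uses a fresh independent sample. Given $y_k^i$, it has mean $\nabla f_i(y_k^i)$ and variance at most $\sigma^2$.*

Write $z_i=\nabla f_i-\nabla F$ and $\zeta(x)^2=\frac1N\sum_i\|z_i(x)\|^2$.

**Assumption 3.** (Bounded Heterogeneity) *$\zeta(x)\le\zeta$ for all $x$.*

Define

$$G_k=\mathbb E\|\nabla F(x_k)\|^2,\quad R_k=\frac1N\sum_i\mathbb E\|y_k^i-x_k\|^2,\quad H_k=\max_j\mathbb E\Big\|\frac1N\sum_{l>j}z_{p_k(l)}(x_k)\Big\|^2.$$

**Lemma 2.** *Under Assumptions 1 and 2, every scheme satisfies $R_1=0$ and*

$$R_{k+1}\le\eta_k^2\Big(3G_k+3\beta^2R_k+3H_k+\frac{\sigma^2}{N}\Big).$$

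**Theorem 1.** (Convergence Property) *Let Assumptions 1 and 2 hold, and let $\beta\eta_k\le1/4$ for all $k$. Then*

$$\mathrm{Err}_T\le\frac{3\Delta+\frac{2\beta\sigma^2}{N}\sum_{k=1}^T\eta_k^2+5\beta^2Z^2\sum_{k=1}^{T-1}\eta_{k+1}\eta_k^2}{\sum_{k=1}^T\eta_k}\tag{4}$$

*in each of the following cases.*

*(a) The scheme is arbitrary, Assumption 3 holds, and $Z=\zeta/2$.*

*(b) The scheme is R²SP, the rates are non-increasing, and $\beta^2\sum_{k\le T}\eta_k^2\le1/4$. Here $Z=\zeta(x_1)$ for any fixed order, and $Z=\zeta(x_1)/\sqrt N$ for an order drawn uniformly once.*

*(c) The scheme is drifting R²SP, Assumption 3 holds, the rates are non-increasing, and $\beta^2\sum_{k\le\min\{T,2\ell\}}\eta_k^2\le1/4$. Here $Z=\zeta/\sqrt N$.*

By case (b), R²SP with $\eta_k=k^{-3/4}/(4\beta)$ satisfies $\mathrm{Err}_T\to0$ under Assumptions 1 and 2 alone.

The restriction $\beta\eta_k\le1/4$ loses nothing relative to (3). If the stochastic gradients have second moment at most $\Gamma^2$, a routine argument gives, for every scheme and schedule,

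$$\mathrm{Err}_T\le\frac{\Delta+\beta\Gamma^2\sum_k\eta_k^2}{\sum_k\eta_k}.\tag{5}$$

### C. Optimality Analysis

Let $T_s(\varepsilon)$ be the least $T$ with the following property. Some scheme with slack $s$ and some schedule $2/\beta\ge\eta_1\ge\dots\ge\eta_T>0$ achieve $\mathrm{Err}_T\le\varepsilon^2$ on every problem, of any dimension, that satisfies Assumptions 1–3.

With the convention $\sqrt{N/0}=\infty$, put

$$A=1+\frac{\sigma^2}{N\varepsilon^2}+\frac{\zeta}{\sqrt N\varepsilon},\qquad \mu_s=\min\Big\{\frac\zeta\varepsilon,\sqrt{\frac Ns},K\Big\}.$$

**Theorem 2.** (Staleness–Convergence Trade-off) *There is an absolute constant $C$ such that, for $N\ge2$, $0\le s\le N-1$ and $K\ge C$,*

$$C^{-1}KA\le T_s(\varepsilon)\le CK(A+\mu_s).$$

*If $\mu_s\ge C\ln N$, then also*

$$T_s(\varepsilon)\ge C^{-1}K(A+\mu_s).$$

*A constant learning rate attains the upper bound. For $\sigma=0$, the lower bounds hold in a stronger form: for each schedule, a single problem enforces them for all order sequences with slack $s$.*

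## V. Implementation

The R²SP coordinator of [1] already decides which worker proceeds next. For drifting, it also keeps $N$ keys and makes $O(sN)$ comparisons per iteration. The server still receives evenly spaced updates.

A worker that moves $s$ slots earlier has only $N-s$ slots in which to finish. The gap between updates may therefore have to grow by a factor $N/(N-s)$. This factor is close to $1$ for $s=1$ and large $N$, and is at most $2$ for $s\le N/2$.

## VI. Analytical Evaluation

### A. Comparison with Earlier Bounds

| Method | Extra iterations, divided by $K$ |
|---|---|
| Cyclic order, equal speeds [4] | $(\sigma+\zeta)/\varepsilon$ |
| Random assignment [5] | includes $\zeta^2/(N\varepsilon^2)+\zeta/\varepsilon$ |
| Shuffled assignment [6] | $\zeta/(\sqrt N\varepsilon)+\Gamma/\varepsilon$ |
| Theorem 2 | $\zeta/(\sqrt N\varepsilon)+\min\{\zeta/\varepsilon,\sqrt{N/s},K\}$ |

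TABLE I: Terms beyond $1+\sigma^2/(N\varepsilon^2)$, up to constants.

### B. Sensitivity to the Slack

*One extra unit of staleness.* Suppose that $CN\le\zeta/\varepsilon\le K$ and $\sigma^2\le\sqrt N\zeta\varepsilon$. Theorem 2 gives

$$T_0=\Theta\Big(\frac{\beta\Delta\zeta}{\varepsilon^3}\Big),\qquad T_s=\Theta\Big(\frac{\beta\Delta\zeta}{\sqrt N\varepsilon^3}\Big)\quad\text{for all } s\ge1.$$

Raising staleness from $N-1$ to $N$ gains a factor of order $\sqrt N$. Raising it further gains only a constant.

*Gradual gains.* Suppose that $\sigma=0$ and $\zeta/\varepsilon=\sqrt N\le K$. Then $T_s=\Theta(K\sqrt{N/s})$ throughout $1\le s\le N/(C\ln N)^2$.

### C. Limitations

The results concern the worst case in high dimension, and we report no experiments. When $\mu_s<C\ln N$, the two bounds may differ by an additive $O(K\log N)$.

The lower bounds need monotone schedules. If $\eta_k=0$ in every other iteration, (1) imitates synchronous SGD while discarding half of the gradients. We do not treat the local steps and partial participation of the federated variant in [1].

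## VII. Conclusion

We analyzed round-robin training on smooth non-convex losses with different local data, without assuming bounded gradients. Under bounded variance and heterogeneity, and for non-increasing rates of at most $2/\beta$, we determined the iteration complexity for every staleness bound from $N-1$ to $2(N-1)$, up to constants and an additive $O(K\log N)$. Minimum staleness can cost a factor of order $\sqrt N$, which a slowly drifting order recovers.

## Appendix A. Proofs of the Upper Bounds

Let $\mathcal F_k$ be generated by all orders and by the samples of iterations before $k$. The points $x_k$ and $y_k^i$ are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the errors $\xi_k^i=g_k^i-\nabla f_i(y_k^i)$ are independent and centered.

Put $h_k=\frac1N\sum_i\nabla f_i(y_k^i)$ and $\bar\xi_k=\frac1N\sum_i\xi_k^i$. Then

$$x_{k+1}=x_k-\eta_k(h_k+\bar\xi_k),\qquad\mathbb E\|\bar\xi_k\|^2\le\sigma^2/N.\tag{6}$$

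Suppose that $\sum_ia_i=0$ and $\frac1N\sum_i\|a_i\|^2\le a^2$. For any index set $I$, and for a uniformly random index set $I'$ of any given size $n$,

$$\Big\|\frac1N\sum_{i\in I}a_i\Big\|^2\le\frac{a^2}4,\qquad\mathbb E\Big\|\frac1N\sum_{i\in I'}a_i\Big\|^2\le\frac{n(N-n)a^2}{N^2(N-1)}\le\frac{a^2}{2N}.\tag{7}$$

The first bound is Cauchy–Schwarz applied to $\sum_i(\mathbf 1_{i\in I}-\frac12)a_i$. The second follows by expanding the square and using $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$.

### A. Proof of Lemma 1

A phase moves each worker by at most one slot, which gives (2).

For $n\ell<k\le(n+1)\ell$, the order $p_k$ is $\rho_n$ composed with a permutation of slots that depends only on $k$ and the key sequence $\rho_{n+1}^{-1}\circ\rho_n$. The key sequence is independent of $\rho_n$, so $p_k$ is uniform.

Moreover, $p_k$ depends only on $(\rho_n,\rho_{n+1})$. The orders with index at most $k-2\ell\le(n-1)\ell$ depend only on $\rho_0,\dots,\rho_{n-1}$. ∎

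### B. Proof of Lemma 2

Let $I=\{p_k(l):l>j\}$. By (1),

$$\frac{x_{k,j}-x_{k+1}}{\eta_k}=\frac{|I|}N\nabla F(x_k)+\frac1N\sum_{i\in I}z_i(x_k)+\frac1N\sum_{i\in I}\big(\nabla f_i(y_k^i)-\nabla f_i(x_k)\big)+\frac1N\sum_{i\in I}\xi_k^i.$$

The first three terms are $\mathcal F_k$-measurable, with second moments at most $G_k$, $H_k$ and $\beta^2R_k$. The last is conditionally centered, with second moment at most $\sigma^2/N$. Square, take expectations and average over $j$. ∎

### C. Proof of Theorem 1

With sums over $k\le T$, define

$$\mathcal G=\sum\eta_kG_k,\quad\mathcal H=\sum\eta_k\mathbb E\|h_k\|^2,\quad\mathcal R=\beta^2\sum\eta_kR_k,\quad\mathcal N=\frac{\beta\sigma^2}N\sum\eta_k^2.$$

Also let $\mathcal E=\beta^2\sum_{k<T}\eta_{k+1}\eta_k^2H_k$ and $\mathcal Z=\beta^2Z^2\sum_{k<T}\eta_{k+1}\eta_k^2$.

We have $\mathbb E\|h_k-\nabla F(x_k)\|^2\le\beta^2R_k$. Smoothness, (6) and the identity $2\langle a,h\rangle=\|a\|^2+\|h\|^2-\|a-h\|^2$ give

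$$\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\frac{\eta_k}2\Big(G_k+(1-\beta\eta_k)\mathbb E\|h_k\|^2-\beta^2R_k\Big)+\frac{\beta\eta_k^2\sigma^2}{2N}.$$

Summing yields $\mathcal G+\frac34\mathcal H\le2\Delta+\mathcal R+\mathcal N$. Lemma 2 and $\beta\eta_k\le\frac14$ yield $\mathcal R\le\frac3{16}(\mathcal G+\mathcal R)+3\mathcal E+\frac14\mathcal N$. Eliminating $\mathcal R$,

$$\mathcal G+\tfrac{39}{40}\mathcal H\le2.6\Delta+1.7\mathcal N+4.8\mathcal E.\tag{8}$$

In case (a), (7) gives $H_k\le Z^2$. Hence $\mathcal E\le\mathcal Z$, and (4) follows.

For the other cases, let $Q=T$ in (b) and $Q=2\ell$ in (c). Put $k'=\max\{1,k-Q\}$. The point $x_{k'}$ is independent of $p_k$. This is immediate in (b), and follows from Lemma 1 in (c).

The vectors $z_i(x_k)-z_i(x_{k'})$ are the centered versions of $\nabla f_i(x_k)-\nabla f_i(x_{k'})$. They therefore sum to zero and have mean square at most $\beta^2\|x_k-x_{k'}\|^2$. Apply the first bound of (7) to them. Apply the second bound to $z_i(x_{k'})$, or the first if the order is deterministic. This gives

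$$H_k\le Z^2+\frac{\beta^2}2\mathbb E\|x_k-x_{k'}\|^2.$$

Let $S_k=\sum_{l=k'}^{k-1}\eta_l$. By (6), Cauchy–Schwarz and orthogonality of the $\bar\xi_l$,

$$H_k\le Z^2+\beta^2\sum_{l=k'}^{k-1}\Big(S_k\eta_l\mathbb E\|h_l\|^2+\frac{\sigma^2}N\eta_l^2\Big).$$

By monotonicity, any $Q$ or fewer of the numbers $\beta^2\eta_1^2,\dots,\beta^2\eta_T^2$ sum to at most $\frac14$. In particular, $\beta^2\eta_{k+1}S_k\le\frac14$. Each index $l$ occurs for at most $Q$ values of $k$. Exchanging the sums gives

$$\mathcal E\le\mathcal Z+\tfrac1{16}\mathcal H+\tfrac1{16}\mathcal N.$$

Substituting into (8) gives $\mathcal G\le2.6\Delta+2\mathcal N+4.8\mathcal Z$, which implies (4). ∎

### D. Proof of (5)

Set $\eta_0=0$. The moment bound gives

$$\|\nabla F\|\le\Gamma,\qquad \mathbb E\|x_{k+1}-x_k\|^2\le\eta_k^2\Gamma^2,\qquad \frac1N\sum_i\mathbb E\|y_k^i-x_k\|\le\frac{\eta_{k-1}\Gamma}{2}.$$

Hence $\mathbb EF(x_{k+1})\le\mathbb EF(x_k)-\eta_kG_k+\frac12\beta\Gamma^2(\eta_k\eta_{k-1}+\eta_k^2)$. Sum over $k$ and use $\sum\eta_k\eta_{k-1}\le\sum\eta_k^2$. ∎

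### E. Upper Bound in Theorem 2

Use a uniform order in case (b). In cases (a), (b) and (c), let $\kappa$ be $0$, $40K$ and $4\sqrt{N/s}$, respectively. Choose a constant rate and a horizon by

$$\frac1{\beta\eta}=4+\frac{6\sigma^2}{N\varepsilon^2}+\frac{4Z}\varepsilon+\kappa,\qquad T=\Big\lceil\frac{9K}{\beta\eta}\Big\rceil\le\frac{10K}{\beta\eta}.$$

The hypotheses of the respective case hold, and each of the three terms of (4) is at most $\varepsilon^2/3$. The three horizons are $O(K(A+\zeta/\varepsilon))$, $O(K(A+K))$ and, for $s\ge1$, $O(K(A+\sqrt{N/s}))$. Take the smallest. ∎

## Appendix B. Proofs of the Lower Bounds

### A. Normalized Problems

Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is non-increasing on $[0,\infty)$. For $V\ge2$, define a slope $S$ by

$$S(0)=0,\qquad S'(v)=-\min\{1,(V+1-v)_+\}.$$

The constructions below use exact gradients and start at the origin. We let $C_0\ge1$ be an absolute constant, depending only on $\chi$, that is large enough for the derivative and gap bounds stated in them. Put $c_0=1/(500C_0)$.

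A problem is *normalized* if every $f_i$ is $C_0$-smooth and $F(0)-\inf F\le C_0V$. In Lemmas 3 and 4, a positive non-increasing schedule with $\eta_1\le c_0$ is given, and the problem may depend on it. We write $v_k$ for the $v$-coordinate of $x_k$.

### B. A Bound for Unrestricted Orders

**Lemma 3.** *Let $Y\ge3C_0\sqrt N$. There is a normalized problem with heterogeneity at most $Y$ such that, for every sequence of orders, $\|\nabla F(x_k)\|\ge1$ whenever $k\le(V-1)Y/(20\sqrt N)$.*

*Proof.* We place a wall with a small opening across the slope. Let $q(v)=3\int_{-\infty}^v\chi$ and $h(r)=\int_0^r\min\{a,1\}\,da$. For $(v,u)\in\mathbb R\times\mathbb R^N$, set

$$F=S(v)+q(v)\big(1-\chi(\|u\|)\big)+h(\|u\|),\qquad f_i=F+Y\Big(u_i-\frac1N\sum_ju_j\Big).$$

This problem is normalized and has heterogeneity at most $Y$. It satisfies $\|\nabla F\|\le C_0$ and $-1\le\partial_vF\le3$.

If $\|u\|\ge1$, the radial derivative of $F$ in $u$ is at least $1$. If $\|u\|\le1$ and $v\le V$, then $\partial_vF=-1$. Thus $\|\nabla F\|\ge1$ whenever $v\le V$.

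Let $\eta_*=20\sqrt N/Y$ and $n=\lfloor N/2\rfloor\ge N/3$. In an iteration with rate $\eta\ge\eta_*$, any $n$ consecutive updates move $u$ by at least

$$\frac\eta N\Big(Y\sqrt{\frac{n(N-n)}N}-C_0n\Big)\ge\eta\Big(\frac Y{\sqrt{6N}}-\frac{C_0}2\Big)\ge\frac{\eta Y}{5\sqrt N}\ge4.$$

Pair slot $j$ with slot $j+n$ for $1\le j\le n$. In each pair, at least one pulled model has $\|u\|\ge2$. So at least a third of the models pulled in that iteration have $\|u\|\ge2$.

Suppose that $k\ge2$, $\eta_{k-1}\ge\eta_*$ and $v_k\le c_0$. If $v_k<0$, then $v_{k+1}\le c_0$. Otherwise, all models pulled in iteration $k-1$ have $|v|\le4c_0\le1$. At least a third of them have $\partial_vF=2$, and the rest have $\partial_vF\ge-1$. Hence $v_{k+1}\le v_k\le c_0$.

We start from $v_2=\eta_1\le c_0$. Once the rate is below $\eta_*$, an iteration increases $v$ by at most $\eta_*$. Therefore $v_k\le c_0+k\eta_*\le V$ in the stated range. ∎

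### C. A Bound for Orders with Small Slack

**Lemma 4.** *Let $N\ge3$, $\max\{60/c_0,\ln N\}\le M\le V/500$, and $sM^2\le N/6000$. There is a normalized problem with heterogeneity at most $C_0M$ such that, for every sequence of orders with slack $s$, $\|\nabla F(x_k)\|\ge1$ whenever $k\le VM/240$.*

*Proof.* The problem periodically records the current order in spare coordinates. Each record switches on a trap that blocks $v$ while the order stays close to the recorded one.

Let $\eta_*=60/M\le c_0$. In Steps 1–5 we assume $\eta_k\ge\eta_*$ for all $k$; Step 6 removes this assumption. All statements about the run concern models up to $x_{\lfloor VM/240\rfloor}$.

**Step 1: Construction.** Set

$$\delta=\frac{\eta_*}{4MN},\quad P=\lceil2M^2\rceil,\quad J=\Big\lfloor\frac V{64M}\Big\rfloor,\quad k_m=1+(m-1)P,\quad b_m=(100+16m)M,$$

$$t_{k,j}=\frac1M\Big(\sum_{l<k}\eta_l+\frac{j\eta_k}N\Big)\quad(1\le j\le N),\qquad\nu_m=\frac{\delta^2\eta_{k_m+1}}N\ge2\delta^3.$$

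The numbers $t_{k,j}$ are at least $4\delta$ from each other and from $0$.

For an order $p$, let $\Pi_p$ be the matrix with ones at the entries $(p(j),j)$ and zeros elsewhere. Let $(e_p)$ be an orthonormal basis of $\mathbb R^{N!}$ indexed by the orders.

The variables are $v,t\in\mathbb R$ and, for $1\le m\le J$, a matrix $w^m\in\mathbb R^{N\times N}$ and a vector $u^m\in\mathbb R^{N!}$. All norms are Euclidean. Define

$$E_{i,m}=-\delta^2\sum_j\chi\Big(\frac{t-t_{k_m,j}}\delta\Big)\sin w^m_{ij},$$

$$D_m=-\delta^6\chi\Big(\frac{t-t_{k_m+1,N}}\delta\Big)\sum_p\chi\Big(\frac{\|w^m-\nu_m\Pi_p\|}{\delta^3}\Big)\sin\langle u^m,e_p\rangle,$$

$$W_{i,m}=M^2\chi\Big(\frac{v-b_m}{4M}\Big)\sum_p\chi\Big(\frac{\|u^m-4Me_p\|}M\Big)\sin\Big(\frac vM+\frac{2\pi p^{-1}(i)}N\Big).$$

With $\Psi(0)=0$ and $\Psi'(r)=\min\{r,1,(4M-r)_+\}$, let

$$f_i=S(v)+\frac{S(t)}M+\sum_{m=1}^J\big(E_{i,m}+D_m-\Psi(\|u^m\|)+W_{i,m}\big).$$

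Fix $i$. Within each of the families $E$, $D$ and $W$, the supports of the summands have disjoint interiors, including across $m$. The amplitudes $\delta^2$, $\delta^6$ and $M^2$ are the squares of the smallest length scales in the respective terms. Their Hessians are therefore bounded by an absolute constant. The terms $\Psi(\|u^m\|)$ are $1$-smooth and act on separate blocks. Hence $f_i$ is $C_0$-smooth.

The same scaling shows that the heterogeneity and $|\partial_vf_i|$ are at most $C_0M$. In particular,

$$v\text{ travels a total distance of at most }C_0c_0M\le M\text{ in each iteration.}\tag{9}$$

Since $\sum_iW_{i,m}=0$, we have $\partial_vF=-1$ whenever $v\le V$. Also, $F(0)-\inf F\le2(V+1)+4MJ+4\le C_0V$. It remains to prove $v_k\le V$.

Fix any order sequence with slack $s$. We first study an *auxiliary run*, in which the derivatives of the $W$ terms with respect to the $u^m$ are omitted. Step 5 shows that it equals the true run.

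**Step 2: Recording the order.** The $E$ and $D$ terms have zero $t$-derivative at $0$ and at every $t_{k,j}$. By induction, $x_{k,j}$ has $t=t_{k,j}$, because these values stay below $V$ in our range.

Fix $m$ and put $p=p_{k_m}$. In iteration $k_m$, worker $p(j)$ pulls a model with $t=t_{k_m,j}$ and $w^m=0$. Its gradient in $w^m$ is $-\delta^2$ at the entry $(p(j),j)$ and zero elsewhere. These gradients are applied in iteration $k_m+1$, so $x_{k_m+1,N}$ has $w^m=\nu_m\Pi_p$.

This is the only pulled model at which $D_m$ is active. There $u^m=0$, and the gradient of $D_m$ is $-\delta^6e_p$ in the block $u^m$ and zero elsewhere. It is applied in iteration $k_m+2$.

Consequently, $u^m=re_p$ throughout, with $r$ non-decreasing. Writing $r_k$ for its value at $x_k$, we have $r_{k_m+3}\ge\delta^6\eta_*/N\ge\delta^7$.

**Step 3: Amplifying the record.** Each update increases $r$ by at most $c_0/N$. After $r$ first reaches $4M$, only the $N-1$ outstanding gradients can increase it. Thus $r\le4M+1$ always.

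Call trap $m$ *armed* once $r\ge4M-1$. From then on, $\|u^m-4Me_p\|\le1$.

Suppose that $r_k<4M-1$. For $k_m+3\le n\le k-2$, every model pulled in iteration $n$ has $\Psi'(r)\ge\min\{r_n,1\}$. Hence

$$r_{n+2}\ge r_n+\eta_{n+1}\min\{r_n,1\}.$$

Let $\Lambda(r)=\ln r$ for $r\le1$ and $\Lambda(r)=r-1$ for $r\ge1$. Since $\Lambda'(r)=1/\min\{r,1\}$,

$$\Lambda(r_{n+2})-\Lambda(r_n)\ge\frac{\eta_{n+1}}2\ge\frac{\eta_{n+1}+\eta_{n+2}}4.$$

We also have $\ln(1/\delta)\le2\ln M+\ln N\le3M$, so $\Lambda(4M)-\Lambda(\delta^7)\le25M$. Summing over every second $n$ gives

$$\sum_{l=k_m}^{k-1}\eta_l\le100M+4c_0<101M.$$

Let $a_m$ be the first $k$ for which this sum is at least $101M$. Then trap $m$ is armed from $x_{a_m}$ on. Since $P\eta_*\ge120M$, we have $a_m\le k_{m+1}$.

**Step 4: An armed trap stops the advance.** Suppose that $k_m+2\le k<k_{m+2}$. Suppose also that, at all models from $x_{k-2}$ to $x_k$, trap $m$ is armed and $|v-b_m|\le3M$. We show that $v_{k+1}\le v_k$.

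At these models,

$$\partial_vf_i=-1+M\cos\Big(\frac vM+\frac{2\pi p^{-1}(i)}N\Big).$$

Let $\phi=v_k/M$ and $\alpha_j=\phi+2\pi p^{-1}(p_{k-1}(j))/N$. Let $\phi+d_j$ be the value of $v/M$ at $x_{k-1,j}$.

The gradients applied in iteration $k-1$ come from models pulled in iteration $k-2$. By (9), those models satisfy $|v/M-\phi|\le2C_0c_0$. Therefore

$$|d_j|\le2\eta_{k-1},\qquad\Big|d_j-\frac{\eta_{k-1}}N\sum_{l>j}\cos\alpha_l\Big|\le\eta_{k-1}\Big(2C_0c_0+\frac1M\Big).$$

Now use $\sum_j\cos\alpha_j=0$, the bound $-\cos(\alpha+d)\le-\cos\alpha+d\sin\alpha+d^2/2$, and $2C_0c_0+1/M+2c_0\le1/60$. We obtain

$$\frac{v_{k+1}-v_k}M=\frac{\eta_k}M-\frac{\eta_k}N\sum_j\cos(\alpha_j+d_j)\le\frac{\eta_k}M+\eta_k\eta_{k-1}\Big(B+\frac1{60}\Big),\tag{10}$$

where $B=N^{-2}\sum_{j<l}\sin\alpha_j\cos\alpha_l$.

First consider the angles $\alpha_j=\phi+2\pi j/N$, which correspond to $p_{k-1}=p$. For $N\ge3$, both $\sum_je^{\mathrm i\alpha_j}$ and $\sum_je^{2\mathrm i\alpha_j}$ vanish. Hence $\sum_{j<l}\sin(\alpha_j+\alpha_l)=0$, and $B$ equals

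$$-\frac1{2N^2}\sum_{n=1}^{N-1}(N-n)\sin\frac{2\pi n}N=-\frac{\cot(\pi/N)}{4N}\le-\frac1{12\sqrt3}.$$

In general, (2) shows that between iterations $k_m$ and $k-1$ each worker has moved later by at most $2Ps\le N/1000$ slots. The signed displacements sum to zero, so their absolute values sum to at most $N^2/500$. Since $|\partial B/\partial\alpha_j|\le1/N$,

$$B\le-\frac1{12\sqrt3}+\frac{2\pi}{500}<-\frac1{30}.$$

As $\eta_{k-1}\ge60/M$, the right side of (10) is non-positive.

**Step 5: Each trap holds until the next is armed.** We prove two statements by induction on $m\le J$.

- (I$_m$) All models up to and including $x_{a_m}$ have $v\le b_m-8M$.
- (II$_m$) $v_k\le b_m$ for all $k\le k_{m+2}$.

No $W$ term acts while $v\le b_1-8M=108M$. Until then, $v$ equals the accumulated learning rate, which is at most $101M+c_0$ at $x_{a_1}$. This proves (I$_1$).

Assume (I$_m$), and let $k<k_{m+2}$ with $v_k\le b_m$. If $v_k<b_m-M$, then (9) gives $v_{k+1}\le b_m$. Otherwise, (9) shows that $k\ge3$ and that all models from $x_{k-2}$ to $x_k$ have $|v-b_m|\le3M$. By (I$_m$), they come after $x_{a_m}$, so Step 4 gives $v_{k+1}\le v_k$. Starting from $v_1=0$, this proves (II$_m$).

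By (II$_m$), (9) and $a_{m+1}\le k_{m+2}$, all models up to $x_{a_{m+1}}$ have $v\le b_m+M\le b_{m+1}-8M$. This is (I$_{m+1}$).

At every model and for every $m$, either $v\le b_m-8M$ or trap $m$ is armed. In both cases $\nabla_{u^m}W_{i,m}=0$. The auxiliary run is therefore the true run.

Finally, $JP\ge VM/64$ and $b_J+8M\le108M+V/4\le V/2$. Thus (II$_J$) gives $v_k\le V/2$ for all $k\le VM/240$.

**Step 6: General schedules.** Build the problem for the schedule $\max\{\eta_k,\eta_*\}$. The runs under the two schedules agree until the original rate first falls below $\eta_*$. Within our range of $k$, we thus have $v_k\le V/2$ up to the start of that iteration.

All $W$ terms vanish for $v\ge V/2$. From that iteration on, (9) therefore leaves two cases. If $v_k\ge V/2+M$, then $v_{k+1}\le v_k+\eta_*$. Otherwise, $v_{k+1}\le V/2+2M$. Hence

$$v_k\le V/2+2M+k\eta_*\le V\qquad\text{for }k\le VM/240.\qquad∎$$

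### D. Lower Bounds in Theorem 2

Extend the given schedule by repeating $\eta_T$. Let $\gamma=c_0\beta/2$ and $V=c_0K/(8C_0)$, so that $V\ge2$ when $C$ is large. Turn a normalized problem into

$$\tilde f_i(x)=\frac{4\varepsilon^2}\gamma f_i\Big(\frac{\gamma x}{2\varepsilon}\Big).$$

The new problem is $\beta$-smooth and has gap at most $\Delta$. Its gradients and heterogeneity are those of the normalized problem multiplied by $2\varepsilon$. Its run with rates $\eta_k$ corresponds to the normalized run with rates $\gamma\eta_k\le c_0$. Thus $\mathrm{Err}_T\ge4\varepsilon^2$ as long as all normalized gradients $\nabla F(x_k)$, $k\le T$, have norm at least $1$.

We now obtain each term separately.

1. The choice $f_i=S(v)$ gives $T_s=\Omega(K)$.

2. Lemma 3 with $Y=\zeta/(2\varepsilon)$ gives $T_s=\Omega(K\zeta/(\sqrt N\varepsilon))$. If $Y<3C_0\sqrt N$, this bound already follows from item 1.

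3. Let $M=c\mu_s$, where the absolute constant $c$ is small enough that $2\varepsilon C_0M\le\zeta$, $M\le V/500$ and $sM^2\le N/6000$. If $\mu_s\ge C\ln N$ with $C$ large, then $M\ge\max\{60/c_0,\ln N\}$. For $N\ge3$, Lemma 4 gives $T_s=\Omega(K\mu_s)$. For $N=2$, this bound follows from item 2.

4. For the noise term we use [17, Theorem 3]. It provides absolute constants $c_1,c_2>0$ with the following property. If $\varepsilon\le c_1\sqrt{\beta\Delta}$, every randomized algorithm needs at least $c_2\beta\Delta\sigma^2/\varepsilon^4$ stochastic gradients to guarantee $\mathbb E\|\nabla F\|\le\varepsilon$ on all $\beta$-smooth problems with gap $\Delta$ and variance $\sigma^2$. Take $f_i=F$, and output $x_k$ with probability proportional to $\eta_k$. This algorithm uses at most $NT$ gradients and achieves $\mathbb E\|\nabla F\|\le\sqrt{\mathrm{Err}_T}$. Hence $T_s=\Omega(K\sigma^2/(N\varepsilon^2))$.

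The largest of the applicable bounds is at least a quarter of their sum, which proves both lower bounds. The problems in items 1–3 are noise-free and do not depend on the orders. This proves the last assertion of Theorem 2. ∎
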